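\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Worst-Case Rates in Expectation of a Stochastic Block-coordinate Newton Method on Morse Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Qian showed that the expected objective values of their stochastic block-coordinate proximal Newton method converge, and that the least expected squared residual in $K$ iterations is $O(1/K)$. This paper determines how far these results can be improved for smooth coercive functions whose critical points are all nondegenerate. Let $\log^{(m)}$ denote the $m$-fold logarithm. For a polynomial with at most $m$ saddle values, we prove that the expected distance of the objective value from its limit is $O(\exp(-c\log^{(m)}k))$ from almost every initial point. This requires Lipschitz semialgebraic model matrices that dominate the Hessian blocks, and iteration maps that are nonsingular almost everywhere. The number of logarithms is optimal. On an explicit quartic in $m+1$ variables, Newton steps on uniformly sampled coordinates converge linearly to a global minimizer almost surely, yet the expected gap is $\Omega(\exp(-\log^{(m)}k))$ on an open set of initial points. For the quartic in three variables and a uniformly random initial point, the expected squared gradient is $\Omega(1/(k\log^3k))$. Thus the $O(1/K)$ bound is sharp up to logarithms on one fixed polynomial. For $C^\infty$ functions of two variables, every nonincreasing summable sequence occurs as a lower bound on the expected squared gradient.
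\end{abstract}

\noindent\textbf{Keywords:} stochastic block-coordinate method, Newton method, convergence in expectation, lower bound, Morse function

\noindent\textbf{MSC Classification:} 49M15, 65K05, 90C26, 90C60

\section{Introduction}

We study the rate of convergence in expectation of a randomized block Newton method for
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is smooth and nonconvex. Randomized coordinate methods~\cite{N12} change a few variables at a time, and their second-order versions~\cite{HDNR20,FPT22,ZLD24} also use the corresponding part of the Hessian.

Zhu and Qian~\cite{ZQ24} analyzed a stochastic block-coordinate proximal Newton method (SBCPNM) for composite problems, of which~\eqref{eq:prob} is a special case. Let $f_\infty$ denote the random limit of $f(x^k)$. When every coordinate is sampled with positive probability, their Theorems~6 and~10(i) give
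\begin{equation}\label{eq:zq}
\E[f(x^k)-f_\infty]\to0\qquad\text{and}\qquad\min_{0\le k\le K}\E\|\nabla f(x^k)\|^2=O(1/K).
\end{equation}
The first statement has no rate. The proof of the second shows that $\sum_k\E\|\nabla f(x^k)\|^2<\infty$.

One might expect much more when all critical points are nondegenerate, that is, when $f$ is a Morse function. The error bound used in the local theory of~\cite{ZQ24} then holds with exponent one, and the Kurdyka--{\L}ojasiewicz inequality holds with exponent $1/2$. Such conditions are the usual route to linear rates; see~\cite{AB09}, and~\cite{CN22} for randomized coordinate methods. However, they describe a run only after it has passed its last saddle point, whereas an expectation also includes the runs that are still delayed.

First-order methods almost surely avoid strict saddle points~\cite{LPP19}. For randomized coordinate gradient descent this was proved, without a global rate, in~\cite{CLL21,CLL25}. The work closest to ours is that of Du et al.~\cite{DJL17}, who showed that gradient descent can need time exponential in the number of saddle points. In their example, the wait at one saddle pushes the iterate towards the stable manifold of the next. We borrow this mechanism and the sign symmetry that sustains it. Our question is different: we fix the function and ask for the rate as $k\to\infty$. Lower bounds for that regime have come from functions built by interpolation along a slow trajectory~\cite{CGT10,GST24} and from sums of infinitely many hard instances in a Hilbert space~\cite{HJ26}. We know of no earlier sublinear lower bound for such a method on a fixed coercive Morse polynomial.

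We work under the following assumption.

\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(i)] $f$ is $C^\infty$ and coercive, and its Hessian is nonsingular at every critical point. The initial point lies in a fixed level set $\cL=\{x\mid f(x)\le\bar f\}$.
\item[(ii)] The blocks $S_k\subseteq[n]$ are independent and identically distributed, independent of $x^0$, and $p:=\min_i\PP(i\in S_k)>0$.
\end{itemize}
\end{assumption}

\noindent\textbf{Contribution.}
i) For a polynomial with at most $m$ saddle values, and iteration maps satisfying Assumption~\ref{as:poly}, we prove that $\E[f(x^k)-f_\infty]=O(\exp(-c\log^{(m)}k))$ from almost every initial point (Theorem~\ref{th:upper}). The sampling may be arbitrary within Assumption~\ref{as:basic}.
ii) For each $m\ge1$ we give a quartic that attains this rate, up to the value of $c$, under uniform coordinate sampling (Theorem~\ref{th:gap}). So each saddle value costs one logarithm in the worst case. Coordinate gradient steps converge linearly in expectation on the same quartics (Proposition~\ref{pr:rules}).
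iii) On the quartic in three variables, with a random initial point, the second bound in~\eqref{eq:zq} cannot be improved by more than a factor $\log^3K$ (Theorem~\ref{th:res}).
iv) For smooth Morse functions and a random initial point, the first statement in~\eqref{eq:zq} admits no rate, and summability is the only restriction on a monotone lower bound for the residual (Theorem~\ref{th:smooth}).

\medskip
\noindent\textbf{Notation and facts.} We write $x_S$ and $A_S$ for the subvector and principal submatrix indexed by $S$, $\BB(z,\delta)$ for an open ball, and $\vol$ for Lebesgue measure. Set $\log^{(0)}k=k$ and $\log^{(m+1)}k=\log\log^{(m)}k$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$, $\cL$, the distributions of $x^0$ and $S_k$, and the parameters of the method, but not on $k$.

Let $\cS$ be the finite set of critical points in $\cL$, and let $r(x)=\dist(x,\cS)$. A \emph{saddle point} is a point of $\cS$ that is not a local minimizer, and a \emph{saddle value} is the value of $f$ at such a point. Nondegeneracy and compactness give
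\begin{equation}\label{eq:morse}
c\,r(x)\le\|\nabla f(x)\|\le C\,r(x),\qquad|f(x)-f(z)|\le C\|x-z\|^2\qquad(x\in\cL,\ z\in\cS).
\end{equation}

\noindent\textbf{Organization.} Section~\ref{sec:method} states the method and its basic properties. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{The Stochastic Block-coordinate Newton Method}\label{sec:method}

\subsection{The method}

For each block $S$, let $H_S(x)$ be a symmetric matrix, continuous in $x\in\cL$, such that
\begin{equation}\label{eq:H}
H_S(x)\succeq\mu I\qquad\text{and}\qquad H_S(x)\succeq\nabla^2f(x)_S .
\end{equation}
Our main example is
\begin{equation}\label{eq:rule}
H_S(x)=[\nabla^2f(x)_S]_\mu+\eta\|\nabla f(x)_S\|\,I,\qquad\eta\ge0,
\end{equation}
where $[B]_\mu$ is obtained from $B$ by raising the eigenvalues below $\mu$ to $\mu$. With $\eta=0$, this gives the ordinary Newton direction on each block whose curvature is at least $\mu$.

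\begin{algorithm}[h]
\caption{SBCPNM for Problem~\eqref{eq:prob}.}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\cL$, $0<\tau<\mu<1$, $\theta\in(0,1)$, and matrices $H_S$ satisfying~\eqref{eq:H}.
\For{$k=0,1,\ldots$}
\State sample $S=S_k$; set $d_S=-H_S(x^k)^{-1}\nabla f(x^k)_S$ and $d_i=0$ for $i\notin S$;
\State take the largest $\alpha\in\{1,\theta,\theta^2,\ldots\}$ with $f(x^k+\alpha d)\le f(x^k)-\frac\tau2\alpha\|d\|^2$;
\State set $x^{k+1}=\Phi_S(x^k):=x^k+\alpha d$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
This is Algorithm~1 of~\cite{ZQ24} with no nonsmooth term, exact subproblem solutions, $\eta_k=\mu$, and $(Q_k)_{S_k}=H_{S_k}(x^k)-\mu I$. All trial points lie in a bounded set. The global Lipschitz condition in~\cite{ZQ24} can therefore be met by changing $f$ far away, and~\eqref{eq:zq} applies.
\end{remark}

\subsection{Properties of Algorithm~\ref{alg}}

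\begin{lemma}\label{lem:step}
Suppose that Assumption~\ref{as:basic} holds. Then Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] For $x\in\cL$,
\[
\|\Phi_S(x)-x\|\le\mu^{-1}\|\nabla f(x)_S\|,\qquad f(x)-f(\Phi_S(x))\ge c\|\nabla f(x)_S\|^2 .
\]
The number of line search trials is bounded, and $\alpha=1$ if $\|\nabla f(x)_S\|$ is small enough.
\item[(ii)] If $I\subseteq S_t\cup\dots\cup S_{t+W-1}$, then $\|\nabla f(x^t)_I\|^2\le CW\,(f(x^t)-f(x^{t+W}))$.
\item[(iii)] If $z\in\cS$ is a local minimizer and $\varrho=\|x^t-z\|$ is small enough, then $\|x^k-z\|\le C\varrho$ for all $k\ge t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $f(x+\alpha d)\le f(x)-\alpha\mu\|d\|^2+C\alpha^2\|d\|^2$, so the accepted step is bounded away from zero. Since $H_S$ is bounded on $\cL$, both inequalities follow. Taylor's formula and~\eqref{eq:H} give $f(x+d)\le f(x)-\frac\mu2\|d\|^2+C\|d\|^3$. As $\tau<\mu$, the unit step is accepted when $d$ is small.

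(ii) For $i\in I$, choose $s\in[t,t+W)$ with $i\in S_s$. By (i),
\[
|\partial_if(x^t)|\le|\partial_if(x^s)|+C\|x^s-x^t\|\le C\sum_{l=t}^{t+W-1}\|\nabla f(x^l)_{S_l}\| .
\]
Apply the Cauchy--Schwarz inequality and (i).

(iii) On a fixed ball about $z$ we have $f(x)\ge f(z)+c\|x-z\|^2$. If $\|x^k-z\|\le C\varrho$, then $x^{k+1}$ lies in this ball by (i). The bound $f(x^{k+1})\le f(x^t)\le f(z)+C\varrho^2$ then closes the induction.
\end{proof}

\begin{lemma}\label{lem:far}
Suppose that Assumption~\ref{as:basic} holds. There is $c_1>0$ such that, for all $x^0\in\cL$ and $T\ge C$, with probability at least $1-e^{-pT/8}$ fewer than $T$ indices $t\ge0$ satisfy $r(x^t)\ge e^{-c_1T}$. Moreover, $\{x^k\}$ converges almost surely to a point of $\cS$, and does so R-linearly when that point is a local minimizer.
\end{lemma}

\begin{proof}
Let $\varrho\le1/2$ and $V=f(\cS)$. Call iteration $t$ \emph{far} if $r(x^t)\ge\varrho$, and \emph{productive} if $S_t$ contains an index maximizing $|\partial_if(x^t)|$. By~\eqref{eq:morse} and Lemma~\ref{lem:step}(i), a far productive iteration decreases $f$ by at least $cs_t$, where $s_t=\max\{\varrho^2,\dist(f(x^t),V)\}$.

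Consider such iterations with $s_t\in[s,2s)$. Their objective values are $cs$-separated and lie in $|V|$ intervals of length $4s$, so there are at most $C$ of them. Summing over dyadic $s$ shows that at most $C_0\log(1/\varrho)$ iterations are far and productive.

Given the past, each iteration is productive with probability at least $p$. Take $\varrho=e^{-c_1T}$ with $c_1=p/(2C_0)$. If there are $T$ far iterations, then at most $pT/2$ of the first $T$ are productive. By Chernoff's bound this has probability at most $e^{-pT/8}$.

By the Borel--Cantelli lemma, almost surely the bound on the number of far iterations holds for all large $T$. Hence $r(x^k)\to0$. The steps tend to zero and $\cS$ is finite, so $\{x^k\}$ converges. For each large $T$, some $t\in[T,2T)$ has $r(x^t)<e^{-c_1T}$, and Lemma~\ref{lem:step}(iii) gives the R-linear rate.
\end{proof}

\section{An Upper Bound for Morse Polynomials}\label{sec:upper}

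In this section we add the following assumption.

\begin{assumption}\label{as:poly}
$f$ is a polynomial. For every block $S$ that can be sampled, $H_S$ is semialgebraic and Lipschitz on $\cL$, and the Jacobian determinant of $\Phi_S$ is nonzero almost everywhere on $\cL$.
\end{assumption}

\begin{remark}\label{rem:rule}
Rule~\eqref{eq:rule} is semialgebraic and Lipschitz, since $[\,\cdot\,]_\mu$ is the projection onto a convex semialgebraic set. It satisfies the Jacobian condition in two cases.
\begin{enumerate}
\item \emph{Single coordinates, if $\eta>0$ or $f$ has degree at least three in each variable.} Let $\phi$ be the restriction of $f$ to a generic coordinate line. On this line the update is piecewise of the form $y-\alpha\phi'(y)/h(y)$, where $h$ is one of the polynomials $\mu\pm\eta\phi'$, $\phi''\pm\eta\phi'$. A constant piece would give $\alpha\phi'=(y-y_0)h$. Comparing leading terms rules this out, because $\alpha\le1$.
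\item \emph{Arbitrary blocks, for almost every $\eta>0$.} For each $j$ and almost every $x$, the Jacobian determinant of $x\mapsto x+\theta^jd(x)$ is a rational function of $\eta$ that tends to $1$ as $\eta\to\infty$. The claim follows from Fubini's theorem.
\end{enumerate}
\end{remark}

We use four standard facts. The first three are in~\cite{BCR98}, and the fourth follows from~\cite{CW01}.
\begin{itemize}
\item[(F1)] A semialgebraic map on a subset of $\R^n$ is $C^1$ outside a semialgebraic null set. Every such set lies in the zero set of a nonzero polynomial.
\item[(F2)] The fibers of a semialgebraic map have a uniformly bounded number of connected components.
\item[(F3)] Let $\pi$ be a polynomial and $X$ a compact semialgebraic set. If $g$ is continuous and semialgebraic on $X\cap\{\pi\ne0\}$, then $\pi^Ng$ is bounded for some $N$~\cite[Prop.~2.6.4]{BCR98}.
\item[(F4)] For nonconstant $\pi$ and bounded $X$, we have $\vol(X\cap\{|\pi|\le\delta\})\le C\delta^{1/\deg\pi}$.
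\end{itemize}

The next lemma limits how fast the iteration can concentrate volume.

\begin{lemma}\label{lem:pre}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:poly} hold. There is an integer $D\ge2$ such that, for all $t$, all blocks $S_0,\ldots,S_{t-1}$ that can be sampled, and all Borel sets $E\subseteq\cL$,
\[
\vol\{x^0\in\cL\mid x^t\in E\}\le C\vol(E)^{D^{-t}} .
\]
\end{lemma}

\begin{proof}
The line search makes boundedly many trials, so $\Phi=\Phi_S$ is semialgebraic on $\cL$. By (F1), there is a nonconstant polynomial $\pi$ such that $U=\cL\cap\{\pi\ne0\}$ is open and $\Phi$ is $C^1$ on $U$ with Jacobian determinant $J\ne0$. By (F3), $|J|\ge c|\pi|^N$ on $U$. The fibers of $\Phi|_U$ are discrete, so their cardinality is bounded by (F2). The change of variables formula and (F4) give
\[
\vol(\cL\cap\Phi^{-1}(E))\le C\delta^{-N}\vol(E)+C\delta^{1/\deg\pi}\qquad(\delta>0).
\]
With $\delta=\vol(E)^{1/(N+1)}$, the right side is at most $C_1\vol(E)^{1/D}$. We may choose $C_1\ge1$ and $D\ge2$ to serve all blocks. Since $\Phi(\cL)\subseteq\cL$, this bound can be iterated, and the accumulated constant is at most $C_1^{1+1/D+\cdots}\le C_1^2$.
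\end{proof}

We next show that few points stay near a saddle for long. The proof is a cone argument of the kind that is standard in hyperbolic dynamics.

\begin{lemma}\label{lem:thin}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:poly} hold, and let $z$ be a saddle point. Fix $R$ consecutive groups of $W$ blocks, each group covering $[n]$. For $\delta\le c/W$, let $\Omega$ be the set of $x^0\in\cL$ whose iterates $x^0,\ldots,x^{RW}$ under these blocks all lie in $\BB(z,\delta)$. Then $\vol(\Omega)\le Ce^{-cR/W}$.
\end{lemma}

\begin{proof}
Let $A=\nabla^2f(z)$ and $q(e)=-e^\top Ae$. Take two points of $\Omega$, let $e_t$ be the difference of their iterates, and put $\Delta_t=e_{t+1}-e_t$. Write $S=S_t$ and $B=H_S(z)$. Unit steps are taken in $\BB(z,\delta)$, and $H_S$ and $\nabla^2f$ are Lipschitz. Hence $\Delta_t$ is supported on $S$ and
\begin{equation}\label{eq:lin}
B(\Delta_t)_S=-(Ae_t)_S+\varepsilon_t,\qquad\|\varepsilon_t\|\le C\delta\|e_t\| .
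\end{equation}
By~\eqref{eq:H}, $2B-A_S\succeq\mu I$. Therefore
\begin{align}
q(e_{t+1})-q(e_t)&=(\Delta_t)_S^\top(2B-A_S)(\Delta_t)_S-2\varepsilon_t^\top(\Delta_t)_S\notag\\
&\ge\tfrac\mu2\|\Delta_t\|^2-C\delta^2\|e_t\|^2 .\label{eq:q}
\end{align}

Consider the first group. Put $\Sigma=\sum_{t<W}\|\Delta_t\|^2$ and $\bar e=\max_{t\le W}\|e_t\|$, so that $\|e_t-e_0\|\le\sqrt{W\Sigma}$. Every index lies in some $S_t$, so~\eqref{eq:lin} gives $\|Ae_0\|\le C\sqrt{W\Sigma}+C\delta\bar e$. Since $A$ is invertible and $\delta$ is small, it follows that $\bar e^2\le CW\Sigma$. Summing~\eqref{eq:q} and using $\delta\le c/W$, we obtain
\[
q(e_W)-q(e_0)\ge\bigl(\tfrac\mu2-CW^2\delta^2\bigr)\Sigma\ge\tfrac\mu4\Sigma\ge\frac cW\,|q(e_0)| .
\]
The same holds for each later group.

Now let $e_0$ be parallel to a fixed eigenvector of $A$ with negative eigenvalue. Then
\[
c(1+c/W)^R\|e_0\|^2\le q(e_{RW})\le C .
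\]
So each line in this direction meets $\Omega$ in a set of diameter at most $Ce^{-cR/W}$. Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:poly} hold and that there are at most $m\ge1$ saddle values. Then Algorithm~\ref{alg} satisfies the following.
\begin{itemize}
\item[(i)] If $x^0$ is random with a bounded density, then $\{x^k\}$ converges almost surely to a local minimizer, and for all large $k$,
\begin{equation}\label{eq:upper}
\E[f(x^k)-f_\infty]\le C\exp(-c\log^{(m)}k)=C(\log^{(m-1)}k)^{-c} .
\end{equation}
\item[(ii)] For Lebesgue-almost every fixed $x^0\in\cL$, the bound~\eqref{eq:upper} holds with $C$ depending on $x^0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a large integer $T$, set $W=T^2$, $\delta=T^{-3}$, $R=D^{3T}$ and $T^+=D^{4T}$. Consider three events.
\begin{itemize}
\item[(a)] Some $t\in[T,2T)$ has $r(x^t)<e^{-c_1T}$. Let $z(T)$ be the critical point nearest to the first such iterate.
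\item[(b)] Any $W$ consecutive blocks among $S_0,\ldots,S_{T^+}$ cover $[n]$.
\item[(c)] There are no $t\in[T,2T)$ and saddle point $z$ with $x^t,\ldots,x^{t+RW}\in\BB(z,\delta)$.
\end{itemize}
By Lemma~\ref{lem:far}, (a) fails with probability at most $e^{-pT/8}$. Event (b) fails with probability at most $2nT^+(1-p)^{T^2}$. Given blocks that satisfy (b), Lemmas~\ref{lem:pre} and~\ref{lem:thin} bound the probability that (c) fails by
\[
CT\bigl(Ce^{-cR/W}\bigr)^{D^{-2T}}\le CT\exp(-cD^T/T^2).
\]
Thus all three events hold with probability at least $1-Ce^{-cT}$.

Suppose that they hold and that $z=z(T)$ is a saddle point. By (c), the run then leaves $\BB(z,\delta)$ at a first time $t'\le2T+RW$. Lemma~\ref{lem:step}(i) gives $\|x^{t'}-z\|\le C\delta$, so $r(x^{t'})\ge\delta$. By (b), \eqref{eq:morse} and Lemma~\ref{lem:step}(ii), the next $W$ iterations decrease $f$ by at least $c\delta^2/W$. Hence
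\[
f(x^{T^+})\le f(z)+Ce^{-2c_1T}-cT^{-8}.
\]
If (a) also holds at $T^+$, then~\eqref{eq:morse} yields $f(z(T^+))<f(z(T))$ for large $T$.

Let $T_0=\lfloor\log^{(m)}k/(8\log D)\rfloor$ and $T_{j+1}=T_j^+$. For large $k$, the numbers $u_j=8T_j\log D$ satisfy $u_{j+1}\le e^{u_j}$, so $2T_m\le u_m\le k$. With probability at least $1-Ce^{-cT_0}$, events (a)--(c) hold at each of $T_0,\ldots,T_m$. One of $z(T_0),\ldots,z(T_m)$ is then a local minimizer, since otherwise there would be $m+1$ saddle values. By Lemma~\ref{lem:step}(iii), the run converges to it and $f(x^k)-f_\infty\le Ce^{-2c_1T_0}$. On the remaining event the gap is at most $C$. This proves (i).

(ii) The conditional expectation $G_k(x^0)$ of the gap is nonincreasing in $k$. Let $k_l$ be the least integer with $\log^{(m-1)}k_l\ge2^l$. By (i), $\sum_l2^{cl/2}G_{k_l}$ is integrable over $\cL$, and hence finite almost everywhere. Monotonicity gives~\eqref{eq:upper} with $c/2$ in place of $c$.
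\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section, $\mu\le1/2$ and each block is one uniformly sampled coordinate.

\subsection{A family of quartics}

For $n\ge2$, define
\begin{equation}\label{eq:quartic}
f(x)=\frac n2(x_1-n)^2+\frac14\sum_{i=1}^{n-1}\bigl(x_i^2-x_{i+1}^2-n+i\bigr)^2 ,
\end{equation}
and let $\cL$ contain $[-1,1]^n$ and all critical points. Put $u_i=x_i^2-x_{i+1}^2$ for $1\le i<n$, and $u_0=u_n=0$. Expanding the squares gives $f(x)=\frac12\|x\|^2-n^2x_1+\frac14\sum_iu_i^2+\text{const}$. Hence $f$ is coercive, $\partial_1f=x_1(1+u_1)-n^2$, and for $i\ge2$,
\begin{equation}\label{eq:partial}
\partial_if=x_i(1+u_i-u_{i-1})=x_i(\kappa_ix_i^2+b_i),\qquad b_i=1-x_{i-1}^2-x_{i+1}^2 .
\end{equation}
Here $x_{n+1}=0$, $\kappa_i=2$ for $i<n$, and $\kappa_n=1$.

\begin{lemma}\label{lem:crit}
Up to the signs of $x_2,\ldots,x_n$, the critical points of~\eqref{eq:quartic} are $z^1,\ldots,z^n$, where $z^j$ is positive on $[j]$ and zero elsewhere. They are nondegenerate, and $f(z^1)>\dots>f(z^n)=0=\min f$. For $j<n$, the number $s_j=(z^j_j)^2$ exceeds $1$ and is the positive root of
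\begin{equation}\label{eq:s}
\Bigl(js+\tbinom j2\Bigr)(s+j)^2=n^4 ,
\end{equation}
and $\nabla^2f(z^j)$ is block diagonal, with a positive definite $j\times j$ block followed by the entries $1-s_j,1,\ldots,1$.
\end{lemma}

\begin{proof}
At a critical point $x_1\ne0$, and $u_{i-1}=u_i+1$ whenever $i\ge2$ and $x_i\ne0$. Suppose $x_{i-1}=0\ne x_i$, and let the run of nonzero entries starting at $i$ end at $j$. Then $u_j\ge0$, so $u_{i-1}>0$. This contradicts $u_{i-1}=-x_i^2$.

The support is therefore $[j]$ for some $j$, with $u_i=u_j+j-i$ for $1\le i\le j$ and $x_1=n^2/(u_j+j)$. For $j=n$ this gives the zeros of $f$, where $x_n^2=\binom{n+1}2$. For $j<n$ we have $u_j=x_j^2=:s$ and $x_1^2=js+\binom j2$, which gives~\eqref{eq:s}. The left side of~\eqref{eq:s} increases in $s$ and is below $n^4$ at $s=1$.

The claims about the Hessian follow from
\[
v^\top\nabla^2f(x)v=\sum_{i=1}^n(1+u_i-u_{i-1})v_i^2+2\sum_{i=1}^{n-1}(x_iv_i-x_{i+1}v_{i+1})^2 ,
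\]
because at $z^j$ the coefficient $1+u_i-u_{i-1}$ is positive for $i=1$ and zero for $2\le i\le j$.

Finally, by~\eqref{eq:partial}, a minimizer of $f$ on the span of the first $j$ coordinates is a critical point of $f$. It is not a copy of $z^l$ with $l<j$, since that point has negative curvature in coordinate $l+1$. So $f(z^j)<f(z^l)$.
\end{proof}

Thus~\eqref{eq:quartic} has $n-1$ saddle values, and all its local minimizers are global. By compactness,
\begin{equation}\label{eq:notdone}
f(x)\ge c\quad\text{whenever }|x_n|\le1 .
\end{equation}

\begin{lemma}\label{lem:coord}
Apply Algorithm~\ref{alg} to~\eqref{eq:quartic}, and consider an update of $y=x_i\ne0$ with $i\ge2$. Write $\kappa=\kappa_i$, $b=b_i$, $h=H_{\{i\}}(x)$, and let $y^+$ be the new value.
\begin{itemize}
\item[(i)] $0<y^+/y\le\Lambda$ for a constant $\Lambda\ge2$. If $\kappa y^2+b\le0$, then $y^+/y\ge1$.
\item[(ii)] If $b\ge1/2$, then $y^+=y(h-\kappa y^2-b)/h$. Under~\eqref{eq:rule}, this gives $|y^+|\le(4+\eta)y^2$ for $|y|\le1/2$, and $y^+=2\kappa y^3/(3\kappa y^2+b)$ for $\eta=0$.
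\end{itemize}
\end{lemma}

\begin{proof}
We have $y^+/y=1-\alpha(\kappa y^2+b)/h$ and $h\ge\max\{\mu,3\kappa y^2+b\}$, which proves (i). If $b\ge1/2$, then $f$ is $\mu$-strongly convex in $y$ with minimizer $0$, and the unit step ends between $0$ and $y$. It decreases $f$ by at least $\frac\mu2\|d\|^2$, so it is accepted. Under~\eqref{eq:rule} we have $h=3\kappa y^2+b+\eta|y|(\kappa y^2+b)$, whence $y^+/y\le8y^2+\eta|y|$.
\end{proof}

\subsection{The expected objective value}

\begin{theorem}\label{th:gap}
Apply Algorithm~\ref{alg} with rule~\eqref{eq:rule} to~\eqref{eq:quartic}. Let $\epsilon=1/(8+2\eta)$, and fix $x^0$ with $0<|x_i^0|\le\epsilon$ for all $i$. Then:
\begin{itemize}
\item[(i)] almost surely, $\{x^k\}$ converges R-linearly to a global minimizer, so $f_\infty=0$;
\item[(ii)] $\E f(x^k)\ge c/\log^{(n-2)}k=c\exp(-\log^{(n-1)}k)$ for all large $k$.
\end{itemize}
\end{theorem}

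\begin{proof}
(i) By Lemma~\ref{lem:coord}(i), the coordinate $x_{j+1}$ never vanishes, and $|x_{j+1}|$ does not decrease near a copy of $z^j$ with $j<n$. So the limit given by Lemma~\ref{lem:far} is a global minimizer.

(ii) Let $\sigma_i$ be the first time at which $|x_i|>\epsilon$. Let $N_l(t)$ count the updates of coordinate $l$ in the first $t$ iterations. For $i\ge2$, we claim that
\[
|x_l^t|\le2\epsilon\cdot2^{-2^{N_l(t)}}\qquad(l\ge i,\ t\le\sigma_{i-1}).
\]
This holds at $t=0$. If it holds at some $t<\sigma_{i-1}$, then $x_{i-1},\ldots,x_n$ all have modulus at most $\epsilon$, so $b_l\ge1/2$. By Lemma~\ref{lem:coord}(ii), an update of $x_l$ then replaces $|x_l|/(2\epsilon)$ by at most its square. This proves the claim.

After time $\sigma_{i-1}$, each iteration multiplies $|x_i|$ by at most $\Lambda$. Therefore
\begin{equation}\label{eq:sigma}
\sigma_i\ge\sigma_{i-1}+c\bigl(2^{N_i(\sigma_{i-1})}-1\bigr).
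\end{equation}
With probability $2^{-N}$, coordinate $2$ is sampled $N$ times before coordinate $1$ is first sampled, and then $N_2(\sigma_1)\ge N$. So~\eqref{eq:sigma} gives $\PP(\sigma_2>k)\ge c/k$.

For $i\ge3$, let $T=\lceil C\log k\rceil$ with $C$ large. By~\eqref{eq:sigma}, if $\sigma_{i-1}>T$ and $N_i(T)\ge T/(2n)$, then $\sigma_i>k$. Chernoff's bound gives $\PP(N_i(T)<T/(2n))\le1/k$. Hence
\[
\PP(\sigma_i>k)\ge\PP(\sigma_{i-1}>\lceil C\log k\rceil)-1/k .
\]
By induction, $\PP(\sigma_n>k)\ge c/\log^{(n-2)}k$. Now apply~\eqref{eq:notdone}.
\end{proof}

By Remark~\ref{rem:rule} and Lemma~\ref{lem:crit}, Theorem~\ref{th:upper} applies to this example with $m=n-1$. The two bounds have the same number of logarithms, so that number cannot be reduced for any $m$.

The next result shows that the Newton steps cause the slow rate. Part (ii) includes regularization by a power of the full residual, which is the choice made in~\cite[Section~3.3]{ZQ24}.

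\begin{proposition}\label{pr:rules}
Apply Algorithm~\ref{alg} to~\eqref{eq:quartic} from a fixed $x^0$ with $0<|x_i^0|\le1/8$ for all $i$.
\begin{itemize}
\item[(i)] If every $H_{\{i\}}$ equals one sufficiently large constant, then $\E f(x^k)\le Ce^{-ck}$.
\item[(ii)] Let $n=3$. If $H_{\{i\}}(x)\le\max\{\partial_{ii}f(x),\mu\}+\zeta\|\nabla f(x)\|^\beta$ for some $\zeta\ge0$ and $\beta\in(0,1]$, then $f_\infty=0$ almost surely and $\E f(x^k)\ge e^{-C\sqrt k}$ for $k\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{The expected residual}

The second bound in~\eqref{eq:zq} is a minimum over $k$. To show that it is nearly sharp, we need the last saddle to be left at \emph{every} prescribed time with sufficient probability. In this subsection $n=3$ and $\eta=0$. Equation~\eqref{eq:s} then gives $s_1,s_2>2$, so
\[
\Lambda_j:=1+(s_j-1)/\mu>3\qquad(j=1,2).
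\]

\begin{lemma}\label{lem:escape}
Let $j\in\{1,2\}$ and $y=x_{j+1}$. For every small $r_0>0$ there are $\epsilon_0,\epsilon_1\in(0,1/2)$ such that the following hold whenever $\delta:=\|x^0-z^j\|\le\epsilon_0$.
\begin{itemize}
\item[(i)] As long as $|y|\le\epsilon_0$, the iterates lie in $\BB(z^j,r_0)$, they satisfy $|\partial_{j+1}f|\ge c|y|$, and each update of $y$ multiplies it by a factor in $[2,\Lambda]$.
\item[(ii)] Let $N\delta\le1$ and $\Lambda_j^N|y^0|\le\epsilon_1$. If $y$ has been updated $l\le N$ times by time $t$, then $|y^t|\le\epsilon_0$ and $c\Lambda_j^l|y^0|\le|y^t|\le C\Lambda_j^l|y^0|$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:crit}, $f(x)\ge f(z^j)+c\|x-z^j\|^2-Cy^2$ near $z^j$. The induction used for Lemma~\ref{lem:step}(iii) gives $\|x^t-z^j\|\le C(\delta+|y^t|)$ as long as $|y|\le\epsilon_0$. Near $z^j$, an update of $y$ uses $h=\mu$ and $\alpha=1$. It therefore multiplies $y$ by
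\[
1-(\kappa_{j+1}y^2+b_{j+1})/\mu=\Lambda_j\exp\bigl(O(\delta+|y|)\bigr).
\]
Together with~\eqref{eq:partial}, this proves (i). Since $|y|$ at least doubles at each update, the exponents of the first $l\le N$ updates sum to $O(N\delta+\epsilon_0)=O(1)$. If $\epsilon_1$ is small enough, (ii) follows by induction on $l$.
\end{proof}

Call $\ell=\log(1/|y|)$ the \emph{depth} of a coordinate $y$. By Lemma~\ref{lem:coord}(ii), an update with $b\in[1/2,1]$ replaces $\ell$ by
\[
\gamma_{\kappa,b}(\ell)=3\ell+\log\frac{b+3\kappa e^{-2\ell}}{2\kappa}.
\]
For $\ell\ge3$, direct calculation gives
\begin{equation}\label{eq:gamma}
3\ell-3\le\gamma_{\kappa,b}(\ell)\le3\ell,\qquad1\le\gamma_{\kappa,b}'(\ell)\le3,\qquad|\gamma_{\kappa,b}(\ell)-\gamma_{\kappa,1}(\ell)|\le2(1-b).
\end{equation}

\begin{lemma}\label{lem:depth}
For $\lambda\ge4$, let $a=a(\lambda)$ be the integer with $4\cdot3^a\le\lambda<12\cdot3^a$, and let $0<w\le3^a$. Let $y$ be uniform on $[-1/8,1/8]$ with depth $\ell$. Then, with probability at least $cw/\lambda$, we have $\ell\ge3$ and the $a$-fold iterate satisfies $|\gamma^a_{\kappa,b}(\ell)-\lambda|\le w$. The constant $c$ is absolute.
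\end{lemma}

\begin{proof}
By~\eqref{eq:gamma}, $\gamma^a_{\kappa,b}$ is $3^a$-Lipschitz on $[3,20]$, and its image contains $[3\cdot3^a,18\cdot3^a]$. The preimage of $[\lambda-w,\lambda+w]$ thus has length at least $w3^{-a}$. The density of $\ell$ is bounded below on $[3,20]$.
\end{proof}

\begin{theorem}\label{th:res}
Apply Algorithm~\ref{alg} with rule~\eqref{eq:rule} and $\eta=0$ to
\[
f(x)=\tfrac32(x_1-3)^2+\tfrac14(x_1^2-x_2^2-2)^2+\tfrac14(x_2^2-x_3^2-1)^2 ,
\]
with $x^0$ uniform on $[-1/8,1/8]^3$. Then $\{x^k\}$ converges R-linearly to a global minimizer almost surely, but
\[
\min_{0\le k\le K}\E\|\nabla f(x^k)\|^2\ge\frac{c}{K\log^3K}\qquad\text{for all }K\ge2 .
\]
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{th:gap}(i). Each expectation is positive, because coordinate $1$ may not yet have been sampled. So it suffices to show, for large $k$, that $\|\nabla f(x^k)\|\ge c$ with probability at least $c/(k\log^3k)$.

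We build such an event in six steps. Each probability is conditional on the preceding steps. By symmetry, take $x_2^0,x_3^0>0$; these signs are preserved. Set
\[
\lambda_3=\tfrac k3\log\Lambda_2,\qquad M=a(\lambda_3),\qquad\lambda_2=M\log\Lambda_1+\log(1/\epsilon_1)+1 ,
\]
and note that $c\log k\le M\le C\log k$.

\emph{Step 1: the initial point.} Let $\ell_2,\ell_3$ be the depths of $x_2^0,x_3^0$, and let $b=1-(x_1^0)^2-(x_3^0)^2$. Require $\ell_2,\ell_3\ge3$ and
\[
|\gamma_{1,1}^M(\ell_3)-\lambda_3|\le\sqrt k,\qquad|\gamma_{2,b}^{a(\lambda_2)}(\ell_2)-\lambda_2|\le1 .
\]
Apply Lemma~\ref{lem:depth} first to $x_3^0$, and then to $x_2^0$ given the other two coordinates. The probability is at least $ck^{-1/2}M^{-1}$.

\emph{Step 2: approaching $z^1$.} Require the first $a(\lambda_2)$ iterations to sample coordinate $2$. This has probability $3^{-a(\lambda_2)}\ge cM^{-1}$, and it leaves
\[
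e^{-2}\epsilon_1\le\Lambda_1^Mx_2\le\epsilon_1 .
\]
Next require $M_0$ samples of coordinate $3$, followed by $M_0$ samples of coordinate $1$, where $M_0=\lceil C\log\log M\rceil$. This has probability $9^{-M_0}\ge M^{-1/2}$.

By~\eqref{eq:gamma}, we then have $x_3\le M^{-2}$. The restriction of $f$ to $x_1$ is $\mu$-strongly convex, with minimizer $z_1^1+O(x_2^2)$. By Lemma~\ref{lem:step}(i), the updates of $x_1$ become unit Newton steps after boundedly many iterations, and then converge quadratically. Hence $\|x-z^1\|\le1/M$ at the end of this step.

\emph{Step 3: waiting at $z^1$.} Continue until $2M-M_0$ further iterations have sampled coordinate $2$ or $3$. Require that exactly $M$ of them sample $2$, that the two running counts never differ by more than $M^{2/3}$, and that this step lasts at most $\sqrt k$ iterations. By Stirling's formula and Hoeffding's inequality, the probability is at least $cM^{-1/2}$.

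By Lemma~\ref{lem:escape}(ii), this step ends with $c\le x_2\le\epsilon_0$. Coordinate $3$ has now been updated $M$ times in all. At its $l$-th update we had $x_2\le C\Lambda_1^{l+M^{2/3}-M}$ and $b_3=1-x_2^2$. By~\eqref{eq:gamma}, its depth differs from $\gamma_{1,1}^M(\ell_3)$ by at most
\[
C\sum_{l=1}^M3^{M-l}\Lambda_1^{2(l+M^{2/3}-M)}\le C\Lambda_1^{2M^{2/3}}\le\sqrt k .
\]
So the depth of $x_3$ is $\lambda_3+O(\sqrt k)$.

\emph{Step 4: moving to $z^2$.} Require the samples $2,1,2,1,\ldots$. Before the first of them, $f\le f(z^1)+CM^{-2}$ and $|\partial_2f|\ge c$. After it, $f\le f(z^1)-c$.

Fix a small $r'\le\epsilon_0$. Coordinate $3$ is unchanged, and $|\partial_3f|\le Cx_3$ is negligible. While $r(x)>r'$, each pair of iterations therefore decreases $f$ by a constant, by Lemma~\ref{lem:step}(ii). So $r(x)\le r'$ after boundedly many iterations, and we end the step there. The nearby critical point has value below $f(z^1)$ and third coordinate zero, so it is $z^2$. This step has probability at least $c$.

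\emph{Step 5: approaching $z^2$.} During the next $\sqrt k$ iterations, Lemma~\ref{lem:escape}(i) keeps the run near $z^2$ and changes the depth of $x_3$ by $O(\sqrt k)$. By Lemma~\ref{lem:far}, with probability at least $1/2$ one of these iterates is within $e^{-c\sqrt k}$ of $z^2$. End the step at the first such iterate.

\emph{Step 6: leaving at time $k$.} There remain $k-O(\sqrt k)$ iterations before time $k$. Let $N$ be the largest integer with $\Lambda_2^Nx_3\le\epsilon_1$, so that $N=k/3+O(\sqrt k)$. By the local limit theorem for the binomial distribution, exactly $N$ of the remaining iterations sample coordinate $3$ with probability at least $ck^{-1/2}$. In that case Lemma~\ref{lem:escape} gives $c\le x_3^k\le\epsilon_0$ and $|\partial_3f(x^k)|\ge c$.

The product of the six probabilities is at least $ck^{-1}M^{-3}$, as required.
\end{proof}

\subsection{Smooth functions}

Theorem~\ref{th:upper} does not extend from polynomials to smooth functions, even when there is only one saddle point.

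\begin{theorem}\label{th:smooth}
Let $(a_k)_{k\ge1}$ be positive, nonincreasing and summable. There is a coercive $C^\infty$ Morse function on $\R^2$, with one saddle point and two global minimizers as its only critical points, that has the following property. With rule~\eqref{eq:rule}, $\eta=0$, and $x^0$ uniform on $[0,1/4]^2$, Algorithm~\ref{alg} converges R-superlinearly to a global minimizer almost surely, and for all $k\ge2$,
\[
\E\|\nabla f(x^k)\|^2\ge ca_k,\qquad\E[f(x^k)-f_\infty]\ge c\sum_{l\ge k}a_l .
\]
\end{theorem}

\begin{proof}
We may assume $a_k\ge k^{-2}$. Let $t_j=c_0\sum_{l\ge j}a_l$, normalized so that $t_1=1/4$, and let $\Gamma=1+1/\mu$. Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For a small $\epsilon\le1/4$, set $\nu(t_j)=\epsilon\Gamma^{-j}$. Interpolate on each $[t_{j+1},t_j]$ by a rescaled copy of $\chi$, and let $\nu$ be constant beyond $t_1$. Since $t_j-t_{j+1}\ge c_0j^{-2}$, the $i$-th derivative of $\nu$ on $[t_{j+1},t_j]$ is $O(\Gamma^{-j}j^{2i})$. As $t_j\ge c_0/j$, the function $\nu$ is smooth and vanishes to infinite order at $0$. For small $\epsilon$ it also satisfies $0<\nu(y)\le y/2$ for $y>0$.

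Define an even $C^\infty$ function $\phi$ by $\phi(0)=0$ and
\[
\phi'(y)=y\exp\int_0^y\Bigl(\frac1{s-\nu(s)}-\frac1s\Bigr)ds\qquad(y\ge0).
\]
Then $\phi''(y)=\phi'(y)/(y-\nu(y))\ge1$ for $y>0$, so Newton's map for $\phi$ is $\nu$.

Let $\psi$ be an even $C^\infty$ function that equals $-y^2/2$ for $|y|\le1/4$, equals $\frac12(|y|-1)^2-\frac14$ for $|y|\ge3/4$, and has $\psi'<0$ on $(0,1)$. Then $\psi\le\phi$. Put
\[
f(x_1,y)=\tfrac12(x_1-2)^2+\phi(y)+\chi(2x_1-2)\bigl(\psi(y)-\phi(y)\bigr).
\]
This function is coercive, and $\partial_1f$ vanishes only for $x_1=2$. Its critical points are therefore $(2,0)$ and $(2,\pm1)$, and all are nondegenerate.

Until $x_1$ is first sampled, each update replaces $y$ by $\nu(y)$; the unit step is accepted as in Lemma~\ref{lem:coord}(ii). The first update of $x_1$ sets it to $2$, where it stays. From then on $f=\psi(y)<0=f(2,0)$ almost surely, so the limit is $(2,\pm1)$. Near the limit each update of $y$ is a unit Newton step, and such updates have frequency $1/2$. The convergence is thus R-superlinear.

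With probability $1/4$, the first two samples are $y$ and then $x_1$. Each later update of $y$ multiplies it by $\Gamma$, as long as the result is at most $1/4$. Let $N\le k-2$ be the number of these later updates before time $k$; it is independent of $y^0$. If $y^0\le t_{N+1}$, then $y^k=\Gamma^N\nu(y^0)\le1/4$, so $f(x^k)-f_\infty\ge c$. Given $N$, this has probability at least $t_k$. If moreover $y^0\ge t_{N+2}$, then $\|\nabla f(x^k)\|=y^k\ge\epsilon\Gamma^{-2}$. Given $N$, this has probability $4c_0a_{N+1}\ge ca_k$.
\end{proof}

Every sequence tending to zero is dominated by the tail sums of some nonincreasing summable sequence. So the first statement in~\eqref{eq:zq} admits no rate on this class. Since $\sum_k\E\|\nabla f(x^k)\|^2$ is always finite, a positive nonincreasing sequence is a lower bound for the expected squared gradient on some smooth Morse problem, up to a constant, if and only if it is summable.

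\section{Conclusions}\label{sec:concl}

Nondegeneracy makes almost every run of SBCPNM that reaches a local minimizer converge linearly, but it gives little in expectation. For Morse polynomials under Assumption~\ref{as:poly}, the worst-case expected gap loses one logarithm per saddle value. The $O(1/K)$ residual bound of~\cite{ZQ24} is sharp up to logarithms on a quartic in three variables. For smooth Morse functions, neither the convergence of the expected gap nor the summability of the expected squared residual can be strengthened to a better monotone rate.

Several questions remain. We have not found the best exponent $c$ in~\eqref{eq:upper} or the exact power of the logarithm in Theorem~\ref{th:res}. Our examples use single coordinates and a sign symmetry, so they say nothing about generic objectives. The upper bound does not cover nonsmooth terms or inexact subproblem solutions.

\appendix
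\section{Proof of Proposition~\ref{pr:rules}}\label{app}

\begin{proof}
(i) If the constant $h$ is large enough, all steps are unit steps. An update of $x_i$ with $i\ge2$ then multiplies it by $1-(\kappa_ix_i^2+b_i)/h\ge1/2$.

Choose a small $\varrho$, and say that an iterate has type $j$ if it is within $\varrho$ of a copy of $z^j$, and type $0$ if there is no such $j$. At an iterate of type $j\in\{1,\ldots,n-1\}$, an update of $x_{j+1}$ multiplies it by at least $1+c$. Since $f(z^j)$ decreases in $j$, the nonzero types occur in nondecreasing order.

Among the first $k$ iterations, let $n_j$ have type $j$, and let $U_j$ of these update $x_{j+1}$. Following the bounded quantity $|x_{j+1}|$ up to the last iterate of type $j$ gives
\[
U_j\le C(1+n_0+\dots+n_{j-1})\qquad(1\le j<n).
\]
Fix $\varepsilon>0$. By Lemma~\ref{lem:far} and Azuma's inequality, outside an event of exponentially small probability we have $n_0\le\varepsilon k$ and $U_j\ge n_j/n-\varepsilon k$ for all these $j$. Induction on $j$ then gives $n_0+\dots+n_{n-1}\le C(1+\varepsilon k)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ and large $k$ this is less than $k$, so type $n$ occurs before time $k$. Lemmas~\ref{lem:step}(iii) and~\ref{lem:far} now give $\E f(x^{2k})\le Ce^{-ck}$.

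(ii) The proof of Theorem~\ref{th:gap}(i) shows that $f_\infty=0$. Consider an update of $y=x_i$ with $i\ge2$ and $b_i\ge1/2$. Then $|y|\le2\|\nabla f(x)\|$, so Lemma~\ref{lem:coord}(ii) gives
\[
0<y^+/y\le\min\{1-c,\ C\|\nabla f(x)\|^\beta\}.
\]
With probability $3^{-T}$, the first $T$ iterations sample coordinate $2$, and then $|x_2|\le e^{-cT}$. By Lemma~\ref{lem:coord}(i), $b_3\ge1/2$ throughout the next $T'=\lfloor cT\rfloor$ iterations.

For large $T$, Chernoff's bound and Lemma~\ref{lem:far} show that two things hold together with probability at least $1/2$. At least $T'/4$ of these iterations sample coordinate $3$, and fewer than $T'/8$ have $r(x)\ge e^{-c_1T'/8}$. In that case $|x_3|\le e^{-cT^2}$ at their end, and $|x_3|\le1$ for a further $cT^2$ iterations. Taking $T=\lceil C\sqrt k\rceil$ and using~\eqref{eq:notdone} gives $\E f(x^k)\ge c\,3^{-T}$.
\end{proof}

\end{document}
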